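\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\alg}{\textsc{Crumb}}
\newcommand{\crust}{\textsc{Crust}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sp}{\mathcal{S}_+}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Coresets for Robust Training of Neural Networks\\ up to the Optimal Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training on weighted subsets (coresets) can keep a neural network from memorizing wrong labels. The guarantee of Mirzasoleiman, Cao and Leskovec for this approach assumes that the coresets are already nearly clean, with a noise fraction below $\delta/8$ for label margin $\delta$, and that the Jacobian is very close to a low-rank matrix with a fixed cluster structure. Here we give a selection rule that assumes neither clean coresets nor clusters. If the Jacobian is approximately of rank $K$, gradient descent on our coresets tolerates every noise level below $1/2$, whatever the margin. It recovers all the true labels from coresets of $K+2$ points, under a Jacobian error that is larger than previously allowed by at least the square root of the number of points. A two-pass version attains the minimax number of errors up to an absolute constant. More generally, the top singular space of the Jacobian may move during training and capture only a fraction $\theta$ of the true residual. We prove that the tolerable noise level is then exactly $\theta/2$: our method succeeds below it, and no method succeeds at it. The key step is a semidefinite program in the sample weights alone, whose solution gives a descent direction for the loss on the unknown clean data.
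\end{abstract}

\section{Introduction}

Large datasets contain mislabeled examples, and deep networks are expressive enough to fit all of them \cite{zhang}. A successful practical remedy is to choose, during training, which examples to learn from \cite{han,crust}. It is therefore natural to ask how much label noise a selection rule can provably withstand.

A line of theoretical work approaches this question through the Jacobian of the network. Its few large singular values span an \emph{information space}, on which learning is fast, and the remaining ones span a \emph{nuisance space} \cite{ofls}. Li, Soltanolkotabi and Oymak \cite{lso} used this structure to show that early-stopped gradient descent on clustered data tolerates a fraction $\delta/8$ of wrong labels in each cluster, where $\delta$ is the gap between label values. Mirzasoleiman, Cao and Leskovec \cite{crust} introduced \crust, which trains on $k$ medoids of the gradients. Their main result, Theorem 4.1, states that the selected points are classified correctly if their noise fraction $\rho$, the Jacobian error $\epsilon$ and the smoothness constant $L$ satisfy
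\begin{equation}\label{eq:old}
\rho<\frac{\delta}{8},\qquad
\epsilon\le\Oh\Big(\frac{\delta\alpha^2}{k\beta\log(\sqrt k/\rho)}\Big),\qquad
\frac{\alpha\beta}{L\sqrt{2k}}\ge1 .
\end{equation}
Here $\alpha$ and $\beta$ bound the singular values on the information space.\footnote{We read the hypotheses as they are used in the appendix of \cite{crust}. There, the information space consists of the vectors that are constant on clusters and contains the initial residual, $\rho$ bounds the noise fraction in each cluster, $\epsilon$ is the spectral distance to an exactly low-rank Jacobian, and the condition on $L$ has the form shown.} That the coresets are nearly clean is a hypothesis of this theorem. Moreover, $\delta\le2/(C-1)$ for $C$ classes, so the permitted noise is below $3\%$ for ten classes.

Here we develop \alg\ (Coresets for Robust Updates at Maximal Breakdown). It keeps the weighted gradient update of \crust\ and changes how the subsets are chosen. The idea is that the clean points need not be identified. We describe a convex set of weightings that contains the clean one, and select from it a weighting whose gradient makes progress on the loss of every member of the set. We prove three results.
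\begin{itemize}
\item For an approximately low-rank Jacobian on $n$ points, \alg\ classifies \emph{all} the points correctly if the noise level of the data is $\rho<1/2$ and $\epsilon\le(1-2\rho)\delta\alpha/(250\sqrt n)$. The information space can be any subspace, $L$ affects only the step size, and each coreset has at most $K+2$ points (Theorem \ref{thm:main}).
\item If the information space moves with the parameters and captures a fraction $\theta$ of the true residual, \alg\ converges linearly for every noise level below $\theta/2$ (Theorem \ref{thm:moving}). This threshold is exact for every $\theta\in(0,1]$ (Theorem \ref{thm:lower}).
\item For all $\epsilon\le(1-2\rho)\alpha/20$, two passes of \alg\ misclassify $\Oh\big(n\epsilon^2/((1-2\rho)\delta^2\alpha^2)\big)$ points (Theorem \ref{thm:two}). This rate is optimal (Theorem \ref{thm:lower}), and it extends to unseen inputs (Corollary \ref{cor:test}).
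\end{itemize}
As in \cite{crust}, the architecture is arbitrary and the structure of the Jacobian is an assumption. Our contribution is theoretical, and our selection step costs considerably more than greedy medoid selection.

\section{Additional Related Work}

For linearized networks whose Jacobian is incoherent and exactly of rank $K$, Liu et al.\ \cite{sop} recover $\Oh(\sqrt{n/K})$ arbitrary corruptions by over-parameterizing the noise. Guarantees under random label flips are known for very wide networks \cite{hu} and for Gaussian mixtures \cite{buna}. Among coreset methods, geometric median matching \cite{gm} has breakdown point $1/2$ for approximating the clean mean by the mean of a subset. Robust gradient estimators \cite{sever,prasad} apply to general losses and allow corruption of any set of points. In that model Allouah et al.\ \cite{allouah} showed that dissimilarity among the clean gradients forces the breakdown point below $1/2$. With $K$ clusters, for instance, a $1/K$ fraction of the data suffices to erase a cluster.

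Closest to our method is the work of Chen, Koehler, Moitra and Yau \cite{ckmy} on \emph{linear} regression. They require the weights to preserve the covariance of the design in every direction; see \cite{bjk} for an earlier condition of this kind. They reach noise level $1/3$ by alternating minimization, and show that this approach fails beyond $1/3$. They reach $1/2$ with a degree-four sum-of-squares relaxation in the weights and the regressor, in the tradition of \cite{kkm}. Our constraint \eqref{eq:cover} is theirs, and so is the threshold $1/2$ for linear models. Their relaxation contains the model as a variable and uses its linearity. Ours has degree two and contains only the weights, which lets it drive gradient descent on any smooth network.

We borrow three further ideas. A minimum-norm element of a convex set of gradients is a common descent direction \cite{fs,desideri}. Carath\'eodory's theorem compresses a gradient to a few weighted samples \cite{coa}. Finally, the decrease of the residual bounds the length of the optimization path \cite{os}.

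\section{Problem Setting: Noise on the Information Space}

We observe inputs $x_1,\dots,x_n$ and labels $y\in\R^n$. The true labels $\tilde y_i$ are hidden. They belong to a set of class values in $[-1,1]$, any two of which differ by at least $\delta$. Let $B=\{i:y_i\ne\tilde y_i\}$ be the noisy points and $G$ the clean ones, with coordinate projections $P_B$ and $P_G$.

A network with parameters $W\in\R^m$ has outputs $f(W)=(f(W,x_i))_{i\le n}$ and Jacobian $\J(W)\in\R^{n\times m}$. It predicts the class value nearest to its output. The observed and true residuals are
\[
r=f(W)-y,\qquad z=f(W)-\tilde y .
\]
A misclassified point has $|z_i|\ge\delta/2$, so there are at most $4\|z\|^2/\delta^2$ such points. Norms are Euclidean or spectral, and $\circ$ is the entrywise product. The Jacobian is $L$-smooth if $\|\J(W)-\J(W')\|\le L\|W-W'\|$. A coreset is the support of a weight vector $w\ge0$, and gradient descent on its weighted squared loss takes the step
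\begin{equation}\label{eq:gd}
W\;\longmapsto\;W-\eta\,\J(W)^T(w\circ r).
\end{equation}

The \emph{noise level} of a subspace $\mathcal S\subseteq\R^n$ with orthogonal projection $\Pi_{\mathcal S}$ is
\begin{equation}\label{eq:level}
\max_{v\in\mathcal S,\ \|v\|\le1}\ \sum_{i\in B}v_i^2=\|P_B\Pi_{\mathcal S}\|^2 .
\end{equation}
If $\mathcal S$ consists of the vectors that are constant on clusters, this is the largest fraction of wrong labels in a cluster, which is the quantity used in \cite{lso,crust}. The definition also covers instance-dependent random noise without clusters. Suppose that $\dim\mathcal S=K$, that the diagonal entries of $\Pi_{\mathcal S}$ are at most $\ell$, and that the points enter $B$ independently with probabilities at most $p$. For $t\in[0,1]$, the matrix Chernoff bound \cite[Theorem 1.1]{tropp} shows that the noise level exceeds $(1+t)p$ with probability at most $Ke^{-t^2p/(3\ell)}$. In all cases the values of the wrong labels may be adversarial.

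Our first setting is the approximately low-rank model of \cite{crust}, without the clusters.

\begin{assumption}\label{as:fixed}
There is a subspace $\Sp\subseteq\R^n$ of dimension $K\ge1$ with noise level at most $\rho<1/2$. Write $\kappa=1-2\rho$. On the ball of radius $21\sqrt{n/\kappa}/\alpha$ around the initial point $W^0$, the Jacobian is $L$-smooth, $\|\J(W)\|\le\beta$, and
\[
\|\J(W)^Tv\|\ge\alpha\|v\|\quad\text{for }v\in\Sp,\qquad
\|\J(W)^Tv\|\le\epsilon\|v\|\quad\text{for }v\perp\Sp .
\]
Moreover, $f(W^0)\in[-1,1]^n$ and $f(W^0)-\tilde y\in\Sp$.
\end{assumption}

The learner knows the network, the observed labels and the numerical parameters. It does not know $\Sp$ or $B$.

\section{Our Approach: \alg}

We first derive the selection rule and state its guarantee under Assumption \ref{as:fixed}. We then allow the information space to move, and finally sharpen the error bound for noise levels near $1/2$.

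\subsection{Extracting Subsets that Descend on the Clean Loss}

Weighted medoids cannot reach a noise level independent of $\delta$. To see this, let $f(W,x)=W$, let the classes be $-1$, $-1+\delta$ and $1$, and let every true label be $-1$. Change a fraction $\rho$ of the labels to $1$. There are only two distinct gradients, so $k\ge2$ medoids weighted by cluster size reproduce the full noisy gradient. Training converges to $-1+2\rho$, which is misclassified once $\rho>\delta/4$.

We select from the spectrum instead. Let $\I(W)$ be the span of the left singular vectors of $\J=\J(W)$ with singular value at least $\alpha$, and let $\Pi=\Pi(W)$ be the projection onto it. The rule has a noise parameter $\bar\rho\ge0$, an alignment parameter $\theta\in(2\bar\rho,1]$ and a tolerance $\sigma\ge0$. Put
\[
\gamma=\theta-2\bar\rho,\qquad \mu=\alpha^2\gamma,\qquad \Lambda(b)=\sum_ib_ir_i^2 .
\]
Under our assumptions, the indicator $b=1_G$ of the clean points has two properties that can be tested without the true labels. First, it discards little of any direction in the information space:
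\begin{equation}\label{eq:cover}
\Pi\diag(1-b)\,\Pi\preceq\bar\rho I .
\end{equation}
Second, the residual that it keeps is aligned with that space, in the sense that $\|\Pi(b\circ r)\|^2\ge(\theta-\bar\rho)\Lambda(b)-\sigma^2$. The second property is not convex in $b$. We relax it with a symmetric matrix $Z$ in place of $bb^T$:
\begin{equation}\label{eq:align}
Z\succeq bb^T,\qquad Z_{ii}=b_i\ \text{ for all }i,\qquad
\sum_{i,j}\Pi_{ij}r_ir_jZ_{ij}\ge(\theta-\bar\rho)\Lambda(b)-\sigma^2 .
\end{equation}
The first two conditions force $b\in[0,1]^n$. We will show that, because of \eqref{eq:cover}, the relaxation overstates $\|\Pi(b\circ r)\|^2$ by at most $\bar\rho\Lambda(b)$. This second loss of $\bar\rho$ is what produces the threshold $\theta>2\bar\rho$.

Among the feasible weightings we do not take the one with the smallest loss. We take one with a small gradient and a \emph{large} loss:
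\begin{equation}\label{eq:sdp}
\text{minimize}\quad\|\J^T(b\circ r)\|^2-\mu\Lambda(b)\qquad\text{over $(b,Z)$ satisfying \eqref{eq:cover} and \eqref{eq:align}.}
\end{equation}
This is a semidefinite program. Its first-order optimality condition compares the selected gradient with that of every feasible weighting, including $1_G$.

Next we make the weights sparse. Let $U\in\R^{n\times K}$ hold the top $K$ left singular vectors of $\J$, let $\epsilon>0$ bound the remaining singular values, and put $M=\max\{1,\mu/(2\epsilon^2)\}$. We take a vertex $t$ of the polytope
\begin{equation}\label{eq:lp}
\Big\{t\in[0,M]^n:\ \sum_it_i=n,\quad \Lambda(t\circ b)=\Lambda(b),\quad U^T(t\circ b\circ r)=U^T(b\circ r)\Big\},
\end{equation}
which contains the all-ones vector, and use the weights $w=t\circ b$.

Algorithm \ref{alg:main} collects these steps. An iteration needs one singular value decomposition, one semidefinite program and one linear program, all of polynomial size, and we treat them as solved exactly. The last line confines the iterates to a ball, which plays the role of early stopping.

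\begin{algorithm}[t]
\caption{\textsc{Coresets for Robust Updates at Maximal Breakdown} (\alg)}\label{alg:main}
\begin{algorithmic}[1]
\Require Noisy data, initial point $W^0$, parameters $\alpha,K,\epsilon,\bar\rho,\theta,\sigma$, step size $\eta$, radius $R$.
\For{$\tau=0,1,2,\dots$}
\State Compute $r$, $\J$, $\Pi$ and $U$ at $W^\tau$.
\State Find an optimal weighting $b$. \Comment{Eq.~\eqref{eq:sdp}}
\State Find a vertex $t$, and set $w=t\circ b$. \Comment{Eq.~\eqref{eq:lp}}
\State $W'=W^\tau-\eta\,\J^T(w\circ r)$. \Comment{Eq.~\eqref{eq:gd}}
\State Set $W^{\tau+1}=W'$ if $\|W'-W^0\|\le R$, and $W^{\tau+1}=W^\tau$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:fixed} hold with $0<\epsilon\le\kappa\alpha/20$. Run \alg\ with
\[
\bar\rho=\rho+\frac\kappa{20},\quad \theta=1-\frac\kappa{20},\quad R=\frac{10\sqrt n}{\alpha\sqrt\gamma},\quad \sigma=\epsilon R,\quad \eta=\frac1{8(\beta^2+2L\sqrt n)} .
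\]
Every coreset has at most $K+2+3n\epsilon^2/(\kappa\alpha^2)$ points. For every $\tau\ge\frac{5}{\eta\kappa\alpha^2}\log\frac{15\sqrt n}{\delta}$, the network at $W^\tau$ misclassifies fewer than
\[
n\Big(\frac{250\,\epsilon}{\kappa\delta\alpha}\Big)^2
\]
of the $n$ points, with respect to their true labels. In particular, if $\epsilon\le\kappa\delta\alpha/(250\sqrt n)$, then the coresets have at most $K+2$ points and all $n$ points are classified correctly.
\end{theorem}

All proofs are in the Appendix. To compare with \eqref{eq:old} on the same instance, take the dataset in Theorem \ref{thm:main} to be a coreset of \crust, so that $n=k$. Dropping the weights used in \cite{crust} does not increase $\epsilon/\alpha$. Under \eqref{eq:old} we have $\kappa\ge1/2$ and $\eta\ge1/(20\beta^2)$, so the number of iterations is of no larger order than in \cite{crust}. The permitted Jacobian error grows by a factor of order $\sqrt k\,(\beta/\alpha)\log(\sqrt k/\rho)$. Table \ref{tab:compare} summarizes the comparison.

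\begin{table}[t]
\centering
\caption{Conditions for classifying $k$ given points correctly. Absolute constants are omitted in the last two rows, and $\kappa=1-2\rho$. Theorem \ref{thm:two} also assumes $\epsilon\le\kappa\alpha/20$.}\label{tab:compare}
\smallskip
\begin{tabular}{lccc}
\toprule
 & \cite[Theorem 4.1]{crust} & Theorem \ref{thm:main} & Theorem \ref{thm:two}\\
\midrule
Information space & cluster indicators & any subspace & any subspace\\
Noise level $\rho$ & $<\delta/8$ & $<1/2$ & $<1/2$\\
Jacobian error $\epsilon$ & $\dfrac{\delta\alpha^2}{k\beta\log(\sqrt k/\rho)}$ & $\dfrac{\kappa\delta\alpha}{\sqrt k}$ & $\dfrac{\sqrt\kappa\,\delta\alpha}{\sqrt k}$\\[3mm]
Smoothness $L$ & $\alpha\beta/\sqrt k$ & any & any\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Following a Moving Information Space}

Under Assumption \ref{as:fixed}, the information space at initialization already contains everything that has to be learned. A network that learns features need not behave this way. Its information space rotates, and at any moment explains only part of the remaining error. Since \alg\ uses only the current Jacobian and residual, it handles this case too.

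\begin{theorem}\label{thm:moving}
Let $y,\tilde y\in\R^n$ be arbitrary, let $0<\alpha\le\beta$, and let $0\le2\bar\rho<\theta\le1$. Put $\gamma=\theta-2\bar\rho$ and $F=8\sigma^2/\gamma$. Let $H\ge\|f(W^0)-\tilde y\|$ and $R=5H/(\alpha\sqrt\gamma)$. Suppose that on the ball $\|W-W^0\|\le R$:
\begin{enumerate}
\item[(i)] $\J$ is $L$-smooth, $\|\J(W)\|\le\beta$, and at most $K$ singular values of $\J(W)$ exceed $\epsilon>0$;
\item[(ii)] the noise level of $\I(W)$ is at most $\bar\rho$;
\item[(iii)] the true residual satisfies $\|\Pi(W)z\|^2\ge\theta\|z\|^2-\sigma^2$.
\end{enumerate}
Run \alg\ with $0<\eta\le1/\big(8(\beta^2+L\max\{H,\sqrt F\})\big)$. Then every coreset has at most $K+2+2n\epsilon^2/(\gamma\alpha^2)$ points, and for all $\tau\ge0$,
\begin{equation}\label{eq:rate}
\|f(W^\tau)-\tilde y\|^2\le\frac{25}{2\theta}\max\big\{F,\ H^2e^{-\eta\alpha^2\gamma\tau/2}\big\}.
\end{equation}
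\end{theorem}

No spectral gap is needed, because $K$ and $\epsilon$ enter only the size of the coresets. The noise threshold does not depend on the rank, the condition number or the size of the corruptions. If $\sigma=0$, the outputs converge linearly to the true labels.

As an example with a moving space, take a neuron $f(W)=\phi(XW)$ with $0<a\le\phi'\le1$, bounded $\phi''$ and $\tilde y=\phi(XW^*)$. Let $\alpha$ be $a$ times the least nonzero singular value of $X$. Then $\I(W)=\diag(\phi'(XW))\operatorname{range}(X)$, and its noise level is at most $a^{-2}$ times that of $\operatorname{range}(X)$. The vector $v=\J(W)(W-W^*)\in\I(W)$ satisfies $z_i=\lambda_iv_i$ with $\lambda_i\in[a,1/a]$. Hence $2\|z\|\|v\|\le\|z\|^2+\|v\|^2\le(a+1/a)\ip zv$, and (iii) holds everywhere with $\theta=4a^2/(1+a^2)^2$ and $\sigma=0$.

\subsection{Further Reducing the Error with a Second Pass}

The bound of Theorem \ref{thm:main} has two factors $1/\kappa$. One of them comes from the length of the path, along which nuisance error accumulates. We can remove it by separating the two tasks. In a first pass, we run \alg\ on the linear model $v\mapsto f(W^0)+\Pi(W^0)v$ and record its fitted values $\hat y$. In a second pass, we run \alg\ on the network, starting from $W^0$, with the targets $\hat y$.

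\begin{theorem}\label{thm:two}
Let Assumption \ref{as:fixed} hold with $0<\epsilon\le\kappa\alpha/20$, and choose the parameters as in Appendix \ref{app:two}. After $\Oh(\kappa^{-1}\log(\alpha/\epsilon))$ iterations of the first pass and $\Oh((\beta^2+L\sqrt n)\alpha^{-2}\log(\alpha/\epsilon))$ iterations of the second, the network satisfies $\|f(W)-\tilde y\|^2=\Oh(n\epsilon^2/(\kappa\alpha^2))$. It therefore misclassifies
\[
\Oh\Big(\frac{n\epsilon^2}{\kappa\delta^2\alpha^2}\Big)
\]
points. All implied constants are absolute.
\end{theorem}

A guarantee on unseen data was left open in \cite{crust}. One follows when the training points represent the information space of the new inputs.

\begin{corollary}\label{cor:test}
In the setting of Theorem \ref{thm:two}, consider $n'$ unseen inputs. Suppose that a subspace $\widehat{\mathcal S}\subseteq\R^{n+n'}$ contains the joint initial true residual, and that the joint Jacobian satisfies $\|\widehat\J(W)^Tv\|\le\epsilon\|v\|$ for $v\perp\widehat{\mathcal S}$ on the ball of Assumption \ref{as:fixed}. Suppose also that $\|v'\|^2\le A\|v\|^2$ for every $(v,v')\in\widehat{\mathcal S}$. Then the trained network misclassifies $\Oh\big((1+A)n\epsilon^2/(\kappa\delta^2\alpha^2)\big)$ of the unseen inputs.
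\end{corollary}

For clustered data, $A$ is the largest ratio of unseen points to training points in a cluster.

\section{Lower Bounds}

The following bounds apply to every learner, including randomized learners with unlimited computation that use no coresets.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $\theta\in(0,1]$ and $\sigma>0$, and let $n$ be a multiple of $4$. For every learner, there is an instance that satisfies (i)--(iii) of Theorem \ref{thm:moving} for all $W$, with $\bar\rho=\theta/2$, on which the learner makes at least $n/4$ errors in expectation. For $\theta=1$, the instance also meets the conditions of Assumption \ref{as:fixed} for all $W$, with $\epsilon=0$ and $\rho=1/2$.
\item[(b)] Let $0<\rho<1/2$, $\kappa=1-2\rho$, $0<\delta\le1$ and $0<\epsilon\le\alpha$. For every learner, there is a linear model that satisfies Assumption \ref{as:fixed}, with $K\le2$ and $\beta=\sqrt2\alpha$, on which the expected number of errors is at least
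\[
\frac12\left\lfloor\min\Big\{\frac{\rho n}4,\ \frac{n\epsilon^2}{32\,\kappa\delta^2\alpha^2}\Big\}\right\rfloor .
\]
\end{enumerate}
\end{theorem}

By (a), the thresholds $1/2$ and $\theta/2$ are exact. By (b), the error bound of Theorem \ref{thm:two} is optimal up to an absolute constant whenever $1\le n\epsilon^2/(32\kappa\delta^2\alpha^2)\le\rho n/4$. In particular, if $\rho n\ge4$, recovering every label requires $\epsilon=\Oh(\delta\alpha\sqrt{\kappa/n})$.

\section{Conclusion}

We gave a coreset rule under which gradient descent learns the true labels up to the exact noise threshold. The threshold is $1/2$ for an approximately low-rank Jacobian, and $\theta/2$ for a moving information space with alignment $\theta$. In the first setting we also determined the minimax number of errors for $\epsilon\le(1-2\rho)\alpha/20$. We have not run experiments, and it remains open whether a rule as cheap as greedy medoid selection can have the same guarantees.

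\section*{Broader Impact}

These results describe when wrong labels can be corrected by choosing training data, and when they cannot. Their hypotheses involve the true labels, so they cannot be verified from the noisy data alone. In particular, a small group of correctly labeled examples that the information space represents poorly may be treated as noise.

\newpage
\appendix
\section*{Appendix}

The analyses in \cite{lso,crust} couple the iterates to an ideal trajectory with an exactly low-rank Jacobian. The coupling error accumulates over time, which leads to their conditions on $\epsilon$ and $L$. We use no second trajectory. Instead we track the loss on the clean points, which the algorithm cannot evaluate, and show that every coreset step decreases it until it reaches the level $F$. We prove Theorem \ref{thm:moving} first and derive the other upper bounds from it.

\section{Proofs for Theorems}

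In the next three lemmas, the hypotheses of Theorem \ref{thm:moving} hold and $W$ is any point of the ball. The clean residual, the clean loss and the clean gradient are
\[
u=P_Gr=P_Gz,\qquad \Lambda_*=\|u\|^2=\Lambda(1_G),\qquad g_*=\J^Tu .
\]
The first lemma shows that the clean weighting is feasible, and that the clean loss also controls the error on the noisy points.

\begin{lemma}\label{lem:clean}
The pair $(1_G,1_G1_G^T)$ satisfies \eqref{eq:cover} and \eqref{eq:align}. Moreover, $\theta\|z\|^2\le12\Lambda_*+4\sigma^2$.
\end{lemma}
\begin{proof}
For $b=1_G$, condition \eqref{eq:cover} is hypothesis (ii). Let $p=P_Bz$, so that $z=u+p$ and $\|z\|^2=\|u\|^2+\|p\|^2$. By (ii), $\|\Pi p\|\le\sqrt{\bar\rho}\|p\|$. Hence (iii) gives
\begin{equation}\label{eq:split}
\theta\|u\|^2+\theta\|p\|^2-\sigma^2\le\big(\|\Pi u\|+\sqrt{\bar\rho}\,\|p\|\big)^2 .
\end{equation}
By Cauchy--Schwarz with $\theta=(\theta-\bar\rho)+\bar\rho$, the right side is at most $\theta\big(\|\Pi u\|^2/(\theta-\bar\rho)+\|p\|^2\big)$. Cancelling $\theta\|p\|^2$ yields
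\[
\|\Pi u\|^2\ge(\theta-\bar\rho)\big(\Lambda_*-\sigma^2/\theta\big)\ge(\theta-\bar\rho)\Lambda_*-\sigma^2 .
\]
This is the last condition in \eqref{eq:align}, and the other two are immediate.

The right side of \eqref{eq:split} is also at most $3\|u\|^2+\frac32\bar\rho\|p\|^2\le3\Lambda_*+\frac34\theta\|z\|^2$. This proves the second claim.
\end{proof}

The second lemma is the central one. It shows that the relaxation contains no weighting with a large loss and a small gradient.

\begin{lemma}\label{lem:pl}
Every pair $(b,Z)$ that satisfies \eqref{eq:cover} and \eqref{eq:align} has $\|\J^T(b\circ r)\|^2\ge\mu\Lambda(b)-\alpha^2\sigma^2$.
\end{lemma}
\begin{proof}
Let $D=\diag(r)$, $E=\diag(1-b)$ and $V=Z-bb^T$. Then $V\succeq0$ and $V_{ii}=b_i(1-b_i)$, so row $i$ of $V$ vanishes when $b_i=1$. Define $N_{ij}=V_{ij}/\sqrt{(1-b_i)(1-b_j)}$ if $b_i,b_j<1$, and $N_{ij}=0$ otherwise. Then
\[
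N\succeq0,\qquad N_{ii}\le b_i,\qquad V=E^{1/2}NE^{1/2}.
\]
By \eqref{eq:cover}, $\|E^{1/2}\Pi E^{1/2}\|=\|\Pi E\Pi\|\le\bar\rho$. Since $D$ and $E$ commute and $DND\succeq0$,
\[
\operatorname{tr}(\Pi DVD)=\operatorname{tr}\big(E^{1/2}\Pi E^{1/2}\cdot DND\big)\le\bar\rho\operatorname{tr}(DND)\le\bar\rho\,\Lambda(b).
\]
The double sum in \eqref{eq:align} equals $\|\Pi(b\circ r)\|^2+\operatorname{tr}(\Pi DVD)$. Therefore $\|\Pi(b\circ r)\|^2\ge\gamma\Lambda(b)-\sigma^2$. Finally, $\J\J^T\succeq\alpha^2\Pi$ by the definition of $\Pi$.
\end{proof}

The third lemma shows that the coreset is small and that its gradient is correlated with the clean gradient.

\begin{lemma}\label{lem:dir}
Problem \eqref{eq:sdp} has a solution. The weights $w$ chosen by \alg\ have at most $K+2+2n\epsilon^2/\mu$ nonzero entries, and $\hat g=\J^T(w\circ r)$ satisfies
\begin{equation}\label{eq:dir}
8\ip{\hat g}{g_*}\ge\|\hat g\|^2+\mu(3\Lambda_*-F).
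\end{equation}
\end{lemma}
\begin{proof}
The feasible set is convex and compact, and it is nonempty by Lemma \ref{lem:clean}. Let $b$ be optimal, and write
\[
g=\J^T(b\circ r),\qquad \Lambda=\Lambda(b),\qquad Q=\|g\|^2+\alpha^2\sigma^2 .
\]
Lemma \ref{lem:pl} says that $\mu\Lambda\le Q$. The derivative of the objective at $b$ in the feasible direction $1_G-b$ is nonnegative, that is, $2\ip g{g_*-g}\ge\mu(\Lambda_*-\Lambda)$. Hence
\begin{equation}\label{eq:dense}
2\ip g{g_*}\ge2\|g\|^2-\mu\Lambda+\mu\Lambda_*\ge Q+\mu\Lambda_*-2\alpha^2\sigma^2 .
\end{equation}

The polytope \eqref{eq:lp} is a box intersected with $K+2$ linear equations. A vertex $t$ therefore has at most $K+2$ entries strictly between $0$ and $M$. Since $\sum_it_i=n$, at most $n/M\le2n\epsilon^2/\mu$ entries equal $M$. This bounds the size of the coreset.

Let $d=(w-b)\circ r$, so that $\hat g-g=\J^Td$. We claim that
\begin{equation}\label{eq:sparse}
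\|\hat g-g\|^2\le Q/2,\qquad 2|\ip{\hat g-g}{g_*}|\le(Q+\mu\Lambda_*)/4 .
\end{equation}
If $M=1$, then $t$ is the all-ones vector and $d=0$. Otherwise $\epsilon^2M=\mu/2$. Using $b_i^2\le b_i$, $\Lambda(t\circ b)=\Lambda$ and $t_i^2\le Mt_i$, we get
\[
\|d\|^2\le\sum_i(t_i-1)^2b_ir_i^2=\sum_it_i^2b_ir_i^2-\Lambda\le(M-1)\Lambda .
\]
Since $U^Td=0$, hypothesis (i) gives $\|\J^Td\|\le\epsilon\|d\|$ and $\|\J\J^Td\|\le\epsilon^2\|d\|$. The first bound gives $\|\hat g-g\|^2\le\mu\Lambda/2\le Q/2$. The second, together with $2\sqrt{M-1}\le M$, gives
\[
2|\ip{\hat g-g}{g_*}|=2|\ip{\J\J^Td}u|\le\epsilon^2M\sqrt{\Lambda\Lambda_*}\le\frac\mu4(\Lambda+\Lambda_*).
\]
This proves \eqref{eq:sparse}.

It follows that $\|\hat g\|^2\le(1+1/\sqrt2)^2Q\le3Q$. Combining \eqref{eq:dense} and \eqref{eq:sparse},
\[
2\ip{\hat g}{g_*}\ge\tfrac34Q+\tfrac34\mu\Lambda_*-2\alpha^2\sigma^2\ge\tfrac14\|\hat g\|^2+\tfrac34\mu\Lambda_*-2\alpha^2\sigma^2 .
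\]
Since $\mu F=8\alpha^2\sigma^2$, this is \eqref{eq:dir}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moving}}

The iterates stay in the ball by construction, so the three lemmas apply at every iteration. In particular, Lemma \ref{lem:dir} gives the bound on the coreset size.

\emph{One step.} Suppose that $W$ and $W'=W-\eta\hat g$ both lie in the ball and that $\Lambda_*\le\max\{H^2,F\}$. Let $u'$ and $\Lambda_*'$ be the clean residual and the clean loss at $W'$. Integrating the Jacobian along the segment from $W$ to $W'$ gives
\[
\|u'-u\|\le\beta\eta\|\hat g\|,\qquad \|u'-u+\eta P_G\J\hat g\|\le\tfrac L2\eta^2\|\hat g\|^2 .
\]
Therefore
\[
\Lambda_*'=\Lambda_*+2\ip u{u'-u}+\|u'-u\|^2\le\Lambda_*-2\eta\ip{\hat g}{g_*}+\eta^2\big(\beta^2+L\sqrt{\Lambda_*}\big)\|\hat g\|^2 .
\]
By \eqref{eq:dir} and the choice of $\eta$,
\begin{equation}\label{eq:step}
\Lambda_*'\le\Lambda_*-\frac\eta8\|\hat g\|^2-\frac{\eta\mu}4(3\Lambda_*-F).
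\end{equation}
Note also that $\mu\le\beta^2$, so $\eta\mu\le1/8$.

\emph{Above the level $F$.} Write $\Lambda_*^\tau$ for the clean loss at $W^\tau$. Let $T\in\{0,1,\dots,\infty\}$ be the first time at which $\Lambda_*^\tau\le F$. We show by induction that, for every finite $\tau\le T$,
\begin{equation}\label{eq:ind}
\Lambda_*^\tau\le(1-\eta\mu/2)^\tau H^2,\qquad
\|W^\tau-W^0\|\le\frac4{\sqrt\mu}\Big(H-\sqrt{\Lambda_*^\tau}\Big).
\end{equation}
Both bounds hold at $\tau=0$. Assume them at some $\tau<T$. Since $\Lambda_*^\tau>F$, inequality \eqref{eq:dir} gives $\|\hat g\|\le8\|g_*\|\le8\beta H$. Thus $\eta\|\hat g\|\le H/\beta\le H/\sqrt\mu$. The proposed point is then within $5H/\sqrt\mu=R$ of $W^0$, so the step is accepted and \eqref{eq:step} applies. It gives
\[
\Lambda_*^\tau-\Lambda_*^{\tau+1}\ge\frac\eta8\|\hat g\|^2+\frac{\eta\mu}2\Lambda_*^\tau\ge\frac{\eta\sqrt\mu}2\|\hat g\|\sqrt{\Lambda_*^\tau}.
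\]
The first inequality yields the first bound of \eqref{eq:ind} at $\tau+1$. The left side is at most $2\sqrt{\Lambda_*^\tau}\big(\sqrt{\Lambda_*^\tau}-\sqrt{\Lambda_*^{\tau+1}}\big)$, so
\[
\|W^{\tau+1}-W^\tau\|=\eta\|\hat g\|\le\frac4{\sqrt\mu}\Big(\sqrt{\Lambda_*^\tau}-\sqrt{\Lambda_*^{\tau+1}}\Big).
\]
This yields the second bound at $\tau+1$.

\emph{Below the level $F$.} Suppose that $\Lambda_*^\tau\le F$. A rejected step leaves the clean loss unchanged. For an accepted step, \eqref{eq:step} gives $\Lambda_*^{\tau+1}\le(1-3\eta\mu/4)F+\eta\mu F/4\le F$.

We conclude that $\Lambda_*^\tau\le\max\{F,H^2e^{-\eta\mu\tau/2}\}$ for all $\tau$. Since $4\sigma^2=\gamma F/2\le F/2$, Lemma \ref{lem:clean} gives \eqref{eq:rate}. \qed

\subsection{Completing the Proof of Theorem \ref{thm:main}}

We verify the hypotheses of Theorem \ref{thm:moving}. Let $s=\epsilon/\alpha\le\kappa/20$. Let $\Pi_+$ be the projection onto $\Sp$, and let $\Pi_-=I-\Pi_+$.

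Fix $W$ in the ball of Assumption \ref{as:fixed}. By the Courant--Fischer theorem, $\J(W)$ has $K$ singular values that are at least $\alpha$, and the others are at most $\epsilon<\alpha$. Thus (i) holds and $\dim\I(W)=K$. From $\alpha^2\Pi\preceq\J\J^T$ and $\|\Pi_-\J\|\le\epsilon$ we get $\|\Pi_-\Pi\|\le s$. Orthogonal projections of equal rank satisfy $\|\Pi-\Pi_+\|=\|(I-\Pi_+)\Pi\|$ \cite[Section 2.5]{gvl}, so
\begin{equation}\label{eq:proj}
\|\Pi(W)-\Pi_+\|\le s .
\end{equation}
Consequently the noise level of $\I(W)$ is $\|P_B\Pi P_B\|\le\rho+s\le\bar\rho$, which is (ii). It also follows from \eqref{eq:proj} that
\begin{equation}\label{eq:any}
\|\Pi v\|^2\ge(1-s)\|v\|^2-\|\Pi_-v\|^2\qquad\text{for all }v\in\R^n .
\end{equation}
The initial true residual lies in $\Sp$. Integrating $\Pi_-\J$ along the segment from $W^0$ to $W$ therefore gives
\begin{equation}\label{eq:drift}
\|\Pi_-z\|\le\epsilon\|W-W^0\| .
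\end{equation}

Take $H=2\sqrt n$. The chosen parameters give $\gamma=0.85\kappa$ and $\theta\ge0.95$. The radius $R=5H/(\alpha\sqrt\gamma)$ is smaller than that of Assumption \ref{as:fixed}. By \eqref{eq:any} and \eqref{eq:drift}, (iii) holds with $\sigma=\epsilon R$. Moreover,
\[
F=\frac{200s^2H^2}{\gamma^2}\le\frac{277s^2H^2}{\kappa^2}\le H^2,
\]
so the step size is admissible.

Theorem \ref{thm:moving} now bounds the coreset size by $K+2+3ns^2/\kappa$. Since $50/\theta\le53$, it bounds the number of errors by
\[
\frac{4\|z\|^2}{\delta^2}\le\max\Big\{\frac{58724\,ns^2}{\kappa^2\delta^2},\ \frac{212\,n}{\delta^2}e^{-0.4\eta\kappa\alpha^2\tau}\Big\}.
\]
For the stated values of $\tau$, the second term is at most $212/225<1$. The number of errors is an integer, so it is at most the first term, which is less than $n(250s/(\kappa\delta))^2$. If $s\le\kappa\delta/(250\sqrt n)$, there are no errors, and $3ns^2/\kappa<1$ because $\delta\le2$. \qed

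\subsection{Proof of Theorem \ref{thm:two} and Corollary \ref{cor:test}}\label{app:two}

We keep the notation $s=\epsilon/\alpha$ and $H=2\sqrt n$, and apply Theorem \ref{thm:moving} twice.

\emph{First pass.} Let $\Pi_0=\Pi(W^0)$. The model $v\mapsto f(W^0)+\Pi_0v$, started at $v=0$, has the constant Jacobian $\Pi_0$ of rank $K$. Thus (i) holds with $1$ in place of $\alpha$ and $\beta$, with $L=0$, and with any positive number in place of $\epsilon$. By \eqref{eq:proj}, (ii) holds with $\bar\rho=\rho+\kappa/20$. The component of the true residual orthogonal to the range of $\Pi_0$ is always
\[
(I-\Pi_0)(f(W^0)-\tilde y)=(\Pi_+-\Pi_0)(f(W^0)-\tilde y),
\]
which has norm at most $sH$. So (iii) holds with $\theta=1$ and $\sigma=sH$, and $\gamma=0.9\kappa$. Take $\eta=1/8$ and the radius prescribed by Theorem \ref{thm:moving}. Since $F\ge s^2H^2$, after $\Oh(\kappa^{-1}\log(1/s))$ iterations the fitted values satisfy $\|\hat y-\tilde y\|^2\le100s^2H^2/(0.9\kappa)$. Hence
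\[
\|\hat y-\tilde y\|\le\zeta:=11sH/\sqrt\kappa\le H .
\]

\emph{Second pass.} Apply Theorem \ref{thm:moving} to the network, with $\hat y$ as both the observed and the true labels, so that $\bar\rho=0$. The initial misfit is at most $H'=2H$. Take $\theta=\gamma=0.95$. The radius is $R'=5H'/(\alpha\sqrt{0.95})\le21\sqrt n/\alpha$, so Assumption \ref{as:fixed} applies on this ball. By \eqref{eq:drift},
\[
\|\Pi_-(f(W)-\hat y)\|\le\sigma':=\epsilon R'+\zeta .
\]
By \eqref{eq:any} and $s\le1/20$, (iii) holds with tolerance $\sigma'$. The level $F'=8\sigma'^2/0.95$ satisfies $F'\ge s^2H'^2$ and $F'=\Oh(ns^2/\kappa)=\Oh(n)$. Use the largest admissible step size, which is of order $1/(\beta^2+L\sqrt n)$. After the stated number of iterations, $\|f(W)-\hat y\|^2=\Oh(F')$. The triangle inequality gives $\|f(W)-\tilde y\|^2=\Oh(ns^2/\kappa)$, which proves Theorem \ref{thm:two}.

\emph{Unseen inputs.} As in \eqref{eq:drift}, the joint true residual at the output $W$ can be written as $(z,z')=(v,v')+(e,e')$, where $(v,v')\in\widehat{\mathcal S}$ and $\|(e,e')\|\le\epsilon R'\le21s\sqrt n$. Thus
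\[
\|z'\|\le\sqrt A\,\|v\|+\|e'\|\le\sqrt A\,\big(\|z\|+\epsilon R'\big)+\epsilon R'=\Oh\Big(s\sqrt{(1+A)n/\kappa}\Big).
\]
At most $4\|z'\|^2/\delta^2$ unseen inputs are misclassified, which proves Corollary \ref{cor:test}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In each case we construct two instances with the same model, observed labels and numerical parameters, and with $W^0=0$. The output of a learner has the same distribution on both. If their true labels differ at $N$ points, the learner therefore makes at least $N/2$ errors in expectation on one of them.

\emph{Part (a).} First let $n=4$ and $W\in\R$. For $\omega>0$, put $c=\sqrt{\theta/2}$ and $q=\sqrt{1-\theta}/\omega$, and consider the helix
\[
f(W)=\big(cW,\ cW,\ q\cos\omega W,\ q\sin\omega W\big),\qquad y=(1,0,0,0).
\]
The true labels are $(0,0,0,0)$ with $B=\{1\}$, or $(1,1,0,0)$ with $B=\{2\}$. The Jacobian is an $\omega$-smooth unit vector. Hence (i) holds with $K=\alpha=\beta=1$ and any $\epsilon$, and $\I(W)$ is the span of the Jacobian. In both instances its noise level is $c^2=\theta/2$.

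The true residual is $z=(h,h,q\cos\omega W,q\sin\omega W)$, where $h=cW$ or $h=cW-1$. Its inner product with the Jacobian is $2ch$. Thus
\[
\|\Pi z\|^2=2\theta h^2=\theta\|z\|^2-\theta q^2,
\]
and (iii) holds once $\omega\ge1/\sigma$.

For general $n$, repeat each coordinate $n/4$ times, and take $\alpha=\beta=\sqrt n/2$ and $\omega\ge\sqrt n/\sigma$. The true labels then differ at $n/2$ points. If $\theta=1$, then $q=0$ and the model is linear. The conditions of Assumption \ref{as:fixed} then hold with $\Sp$ equal to the range of the Jacobian.

\emph{Part (b).} Let $t$ be the integer part in the statement. We may assume $t\ge1$, so that $n\ge8$. We use a model $f(W)=\beta\,\Pi_{\mathcal U}W$ on $\R^n$, where $\mathcal U$ is a subspace and $\beta=\sqrt2\alpha$. Suppose that $\Sp$ has the same dimension as $\mathcal U$, and that their largest principal angle $\chi$ satisfies
\begin{equation}\label{eq:angle}
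\sin\chi\le\epsilon/\beta .
\end{equation}
Since $\epsilon/\beta\le1/\sqrt2$, we get $\beta\cos\chi\ge\alpha$ and $\beta\sin\chi\le\epsilon$. These are the Jacobian conditions of Assumption \ref{as:fixed}. So it suffices to check \eqref{eq:angle}, the noise level, and $\tilde y\in\Sp$.

Suppose first that $\rho<1/4$, so that $\kappa>1/2$. Let the classes be $1-\delta$ and $1$, let $y=\mathbf 1$ be the all-ones vector, and let $\mathcal U$ be its span. The true labels are $\mathbf 1$ or $\mathbf 1-\delta1_T$, where $|T|=t$. In each case let $\Sp$ be the span of the true labels. Its noise level is at most $t/n\le\rho$, and $\sin\chi\le\delta\sqrt{t/n}\le\epsilon/(4\alpha)$. The two instances differ at $t$ points.

Now suppose that $\rho\ge1/4$, so that $\kappa\le1/2$. Partition the points into two sets $B_0,B_1$ of size $t$, a single point $j$, and a set $P$ of size $p=n-2t-1\ge n/2$. Let $T=B_0\cup B_1$, and let the classes be $-1$, $0$ and $\delta$. Set
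\[
y=-1_P+\delta1_{B_0},\qquad \tilde y^{(0)}=-1_P,\qquad \tilde y^{(1)}=-1_P+\delta1_T .
\]
The noisy set of instance $i$ is $B_i$.

We work in the three-dimensional space with orthonormal basis $1_P/\sqrt p$, $1_T/\sqrt{2t}$, $1_{\{j\}}$, and write $(\xi_1,\xi_2,\xi_3)$ for the coordinates. Put $\lambda=2\sqrt\kappa$, $c_0=0$ and $c_1=\delta\sqrt{2t/p}$, and define the planes
\[
\Sp^{(i)}=\{\xi:\ \xi_3=\lambda(\xi_2+c_i\xi_1)\},\qquad \mathcal U=\Sp^{(0)} .
\]
The two label vectors have coordinates $(-\sqrt p,0,0)$ and $(-\sqrt p,\delta\sqrt{2t},0)$, so $\tilde y^{(i)}\in\Sp^{(i)}$. The planes have normals $(\lambda c_i,\lambda,-1)$. The angle between them therefore satisfies
\[
\sin^2\chi\le\lambda^2c_1^2\le\frac{16\kappa\delta^2t}n\le\frac{\epsilon^2}{2\alpha^2},
\]
which is \eqref{eq:angle}. In particular, $\lambda c_i\le1$.

It remains to bound the noise level. For a unit vector $\xi\in\Sp^{(i)}$, Cauchy--Schwarz gives
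\[
\xi_2^2=(\xi_3/\lambda-c_i\xi_1)^2\le\frac2{\lambda^2}(\xi_1^2+\xi_3^2)=\frac{1-\xi_2^2}{2\kappa}.
\]
Hence $\xi_2^2\le1/(1+2\kappa)\le1-\kappa=2\rho$, where we used $\kappa\le1/2$. The squared norm of $\xi$ on $B_i$ is $\xi_2^2/2\le\rho$, as required. The two instances differ at $2t$ points, which completes the proof. \qed

\end{document}
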